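# On Sensing Positively Correlated Channels without a Circular Order: Structure, Asymptotic Optimality, and Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who senses, in each slot, one of $N$ independent and identical Gilbert-Elliot channels with $0<p_{01}<p_{11}<1$. With unrestricted switching, the optimal policy follows a circular order and its throughput saturates geometrically in $N$. We ask what is lost when the circle cannot be closed, as for a radio that retunes only to adjacent channels. On a line of $N$ channels, we show that the optimal throughput falls short of its limit by $\Theta(N^{-1-\gamma})$, where $\gamma=\ln(p_{11}-p_{01})/\ln p_{11}>1$, and we determine this loss up to a factor $1+o(1)$. The user should reverse direction after an unusually long transmission period rather than at the band edge. One such rule attains the optimal order without knowing the transition probabilities. When switching is restricted to a general connected graph, the unrestricted throughput is attainable exactly when the graph is Hamiltonian, and saturation is geometric exactly when the graph has a cycle of length proportional to $N$. We also obtain the exact saturation rate of the unrestricted system.

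## I. Introduction

### A. Opportunistic Access with Constrained Switching

An opportunistic user exploits channel memory by holding a channel while it is good and avoiding it for as long as possible once it is bad. Zhao, Krishnamachari, and Liu [1] showed that for identical, positively correlated two-state channels, the myopic policy does this by moving around a fixed circle. The policy needs no channel parameters, its throughput approaches a limit geometrically in the number $N$ of channels [1], and it is optimal for every $N$ [2].

The circle carries an implicit assumption: the user can go from the last channel directly to the first. Frequency bands lie on a line, as do the beams of a sector antenna and the receivers along the route of a mobile relay. If the user can move only to a neighbor, it must sometimes reverse direction. It then returns to the channels it has most recently found bad. We ask how much throughput this costs and where the user should turn.

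### B. Contribution

All results concern independent, identical channels with fixed $0<p_{01}<p_{11}<1$, perfect sensing of one channel per slot, and the average reward. Loss is measured against the limiting throughput of the unrestricted system.

*1) Structure of Sensing on a Line:* A user who holds good channels, leaves bad ones, and follows a predetermined route loses $\Omega(1/N)$. A turn is cheap, however, after a long stay on one channel, since the channels behind the user have had time to recover. A rule that waits for such a stay loses only $O(N^{-1-\gamma})$, where
$$\gamma=\frac{\ln(p_{11}-p_{01})}{\ln p_{11}}>1 .$$
The exponent depends on the channel, but the rule does not.

*2) Asymptotic Optimality:* Our main result gives the minimum loss on the line, over all policies, up to a factor $1+o(1)$. It is $N^{-1-\gamma}$ times an explicit positive periodic function of $\ln N$, and threshold policies approach it. The same formula holds if nonadjacent switches are allowed at any fixed positive price.

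*3) Performance on General Graphs:* A connected switching graph supports the unrestricted throughput if and only if it is Hamiltonian. In that case we find the exact geometric rate of saturation, which is strictly faster than the rate $p_{11}-p_{01}$ guaranteed in [1], [3]. For every connected graph we bound the loss on both sides through its longest cycle and longest path.

### C. Related Work

Optimality of myopic selection with free switching is studied in [1], [2], [4], [5]. We use the transmission periods introduced in [1]. Appendix E adds strictness to the coupling and interchange argument of [2], [5]. Li and Neely [3] proved that the limit found in [1] bounds every policy, and that the relative loss with free switching is at most $(p_{11}-p_{01})^N$. Lemma 1 refines their throughput bound to an identity.

Switching delays and costs for two-state channels are treated in [6], [7], where all switches are alike. Bandits with moves along a graph are studied in [8] for memoryless rewards. Hamiltonian cycles play a role similar to that in Theorem 3 in the routing problem of [9], where routes are planned in advance. To our knowledge, the saturation law under local switching has not been studied.

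Describing an asymptotically optimal stopping threshold by a differential equation is an established method [10], [11], and (13) is an equation of that kind. Relaxing a sample-based threshold near a deadline is familiar from secretary problems [12]. The proofs below do not rely on these results.

## II. Problem Formulation

The channels are the $N\ge3$ vertices of a connected graph $G$. Their states, good (1) or bad (0), are independent stationary Markov chains with transition probabilities $\{p_{ij}\}$. **We assume $0<p_{01}<p_{11}<1$ throughout.** Write
$$p=p_{11},\qquad x=p_{11}-p_{01}=p^{\gamma},\qquad \omega=\frac{p_{01}}{p_{01}+p_{10}},\qquad \bar\omega=1-\omega. \tag{1}$$

In slot $t$ the user senses channel $a(t)$ and collects its state $R_t$ as reward. We call the slot good or bad accordingly. The next channel must equal $a(t)$ or be adjacent to it. A policy may use all past observations and independent randomization. Its throughput is $\limsup_T T^{-1}\mathbb E\sum_{t\le T}R_t$, and $U(G)$ is the supremum over policies. Define
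$$U_\infty=\frac{\omega}{1-p_{11}+\omega}=\frac{\omega}{1-\bar\omega x},\qquad \delta(G)=1-\frac{U(G)}{U_\infty}. \tag{2}$$
Here $U_\infty$ is the limit found in [1], and $\delta(G)$ is the minimum *loss*. The loss of a single policy is defined in the same way. The model of [1] is the complete graph $\mathcal K_N$, and the line is the path $\mathcal P_N$.

A channel has *age* $j$ if it was last sensed $j$ slots ago, with $j=\infty$ if it has never been sensed. If the state then observed was $s$, its belief, the conditional probability of being good, is
$$\omega+(s-\omega)x^j\in[p_{01},p_{11}]. \tag{3}$$

Constants in order notation depend only on $\{p_{ij}\}$ and on auxiliary parameters that are held fixed.

## III. Throughput vs. Return Times

### A. A Loss Identity

Let $B_t\in\{1,2,\dots,\infty\}$ be the time from slot $t$ until channel $a(t)$ is next sensed. Define the *cost* of slot $t$ and the total cost by
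$$c_t=\begin{cases}x^{B_t},&R_t=0,\\ (\bar\omega/\omega)(x-x^{B_t}),&R_t=1,\end{cases}\qquad J_T=\sum_{t\le T}c_t. \tag{4}$$
Costs are nonnegative. Holding a good channel is free, while leaving it costs at least $c_*=\bar\omega x(1-x)/\omega$. Holding a bad channel costs $x$.

**Lemma 1.** Under any policy,
$$\mathbb E\sum_{t\le T}R_t=U_\infty\,(T-\mathbb EJ_T)+O(N). \tag{5}$$

*Proof.* By (3), the left side equals $\omega T+\mathbb E\sum(R_t-\omega)x^{B_t}$, summed over those $t$ with $t+B_t\le T$. This omits at most $N$ of the slots $t\le T$. Substitute $(R_t-\omega)x^{B_t}=\bar\omega xR_t-\omega c_t$ and solve for the total reward. ∎

The loss of a policy is therefore $\liminf_T\mathbb EJ_T/T$. The number $F_T$ of bad slots up to $T$ satisfies
$$\mathbb EF_T=(1-U_\infty)T+U_\infty\mathbb EJ_T+O(N). \tag{6}$$

### B. Transmission Periods

A policy is *regular* if it stays after every good slot and switches after every bad slot. As in [1], its stay on one channel is a transmission period (TP). A TP that starts with belief $b$ has length $L\ge1$ with
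$$\Pr[L\ge l]=b\,p^{l-2},\qquad l\ge2. \tag{7}$$
Let $\ell$ have this law with $b=\omega$, and let $\ell_i$ denote independent copies. Then
$$\rho:=\mathbb E\,x^{\ell}=\frac{\bar\omega x(1+x)}{1+\bar\omega x}<x .$$
Under a regular policy, a TP on a channel of age $j$ has $b=\omega(1-x^j)$. Given the past, its law is within $x^j$ of that of $\ell$ in total variation, and
$$p_{01}p^{l}\le\Pr[L\ge l]\le p^{l-1}\quad(l\ge1),\qquad \rho\le\mathbb E\,x^L\le\rho+x^j. \tag{8}$$

## IV. Structure of Sensing on a Line

A TP is a *turn* if the TPs before and after it use the same channel. A *sweep* consists of the TPs after one turn, up to and including the next turn. Under a regular policy only bad slots have a cost, and we charge it to the sweep in which the channel is revisited. After a turn of length $L$, the $i$th channel of the sweep has age at least $L+i$. That sweep is thus charged at most
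$$\sum_{i\ge1}x^{L+i}=\frac{x^{L+1}}{1-x}. \tag{9}$$

Among $N$ TPs the longest typically has $p^L\approx1/N$, so that $x^L\approx N^{-\gamma}$. The user must recognize a TP of about this length as it occurs, before reaching the band edge.

**Turning rule** for a block of $2n$ consecutive channels: record the longest TP length $M$ on the first $n$ channels. On the remaining $n$, turn at the first TP whose length $L$ satisfies
$$d\,(M-L)\le n, \tag{10}$$
where $d$ is the number of channels of the block still ahead.

The *adaptive sweep* is the regular policy on $3n$ consecutive channels, $n=\lfloor N/3\rfloor$, that applies this rule in each direction to the middle third followed by the far third.

**Theorem 1** *(Structure of Sensing on a Line).* On $\mathcal P_N$:

1. A regular policy whose sequence of channels is chosen independently of the channel states has loss at least $x\rho\,p_{10}/N$.
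2. The adaptive sweep has loss $O(N^{-1-\gamma})$.

*Proof.* See Appendix A. ∎

Like round robin, the adaptive sweep uses neither beliefs nor transition probabilities. The next section shows that its order of loss is the best possible.

## V. Asymptotic Optimality of Threshold Sweeping

After a turn the user retraces its steps, so the cost of the turn also depends on the TPs just before it. This is captured by
$$Y=\sum_{j\ge0}\rho^jx^{\ell_1+\dots+\ell_j},\qquad \Gamma(v)=\omega p_{10}\sum_{l\in\mathbb Z}p^{l-2}\,\mathbb E\,(v-x^lY)^+ . \tag{11}$$
The function $\Gamma$ is convex and increasing on $[0,\infty)$, and $\Gamma(xv)=xp\,\Gamma(v)$. Hence $\Gamma(v)=\Theta(v^{1+1/\gamma})$. For $r>0$, let $\lambda(r)>0$ be the unique solution of
$$\int_0^\infty\frac{dv}{\lambda(r)+\Gamma(v)}=r. \tag{12}$$
Substituting $v=xu$ gives $\lambda(r/p)=p^{1+\gamma}\lambda(r)$. Thus $r^{1+\gamma}\lambda(r)$ is a positive, continuous, periodic function of $\ln r$.

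Define $Y_m,\Gamma_m,\lambda_m$ in the same way, keeping only the terms $j\le m$ of $Y$. The *threshold with horizon $r$* is the solution on $[0,r)$ of
$$\Delta'(d)=\lambda_m(r)+\Gamma_m(\Delta(d)),\qquad\Delta(0)=0. \tag{13}$$
By (12), it tends to infinity as $d\to r$.

**Threshold sweep** with parameters $m\ge1$ and $0<\eta<1$: label the channels $-H,\dots,H$, dropping one if $N$ is even. The policy is regular and makes excursions from channel $0$, alternately to either side. Let $L_d$ be the TP length at distance $d$ on the way out, and put
$$C_d=\sum_{j=0}^m\rho^jx^{L_{d-j}+\dots+L_d}. \tag{14}$$
Turn at the first $d\in(\sqrt H,D]$ with $C_d\le\Delta(d)$. Here $\Delta$ has horizon $(1-\eta)H$, and the cutoff $D<(1-\eta)H$ is specified in Appendix C. If there is no such $d$, apply the turning rule (10) to the next $2\lfloor\eta H/2\rfloor$ channels.

**Theorem 2** *(Optimal Loss on a Line).* As $N\to\infty$,
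$$\delta(\mathcal P_N)=(1+o(1))\,\frac{x(1-U_\infty)}{2}\,\lambda(N/2)=\Theta(N^{-1-\gamma}). \tag{15}$$
For every $\varepsilon>0$ there are $m$ and $\eta$ such that the threshold sweep has loss at most $(1+\varepsilon)\delta(\mathcal P_N)$ for all large $N$.

*Proof.* See Appendices B–D. ∎

The lower bound covers all policies, including those that wait on bad channels or abandon good ones. It also does not need a hard switching constraint.

**Corollary 1.** Suppose that switches between nonadjacent channels of the line are allowed, and each reduces the reward by a fixed amount $\varepsilon_0>0$. Then the minimum loss in net throughput still satisfies (15).

*Proof.* See Appendix D. ∎

## VI. Performance on General Switching Graphs

### A. Graphs That Lose Nothing

**Theorem 3** *(Necessity of the Circular Order).* We have $U(G)=U(\mathcal K_N)$ if and only if $G$ has a Hamiltonian cycle. Moreover,
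$$\delta(\mathcal K_N)=x(1-U_\infty)\,\rho^{N-1}\bigl(1+O(Nx^N)\bigr). \tag{16}$$

*Proof.* See Appendix E. ∎

Deciding whether a switching constraint is harmless is therefore NP-complete, even though the channels are identical and their parameters are fixed.

A radio that can also skip one channel has the cycle $1,3,5,\dots,6,4,2$ and loses nothing against free switching. For $p_{11}=0.8$ and $p_{01}=0.3$, its loss is of order $4^{-N}$, where [1], [3] guarantee order $2^{-N}$. With adjacent switching only, the loss is of order $N^{-1-\gamma}$ with $1+\gamma\approx4.11$.

### B. Scaling Behavior

Let $\nu$ be the number of vertices on a longest path of $G$. Let $\kappa$ be the length of a longest cycle, with $\kappa=2$ for a tree.

**Theorem 4** *(Loss on a General Graph).* For trees, $\delta(G)=\Theta(\nu^{-1-\gamma})$. For every $\varepsilon>0$ there is a constant $A$ such that every connected $G$ satisfies
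$$e^{-A\kappa}\,\nu^{-1-\gamma-\varepsilon}\le\delta(G)\le A\min\{\rho^{\kappa},\ \nu^{-1-\gamma}\}. \tag{17}$$

*Proof.* See Appendix F. ∎

Since $\nu\le N$, the following is immediate.

**Corollary 2.** Along a sequence of connected graphs with $N\to\infty$, the loss is $e^{-\Omega(N)}$ if and only if $\kappa=\Omega(N)$. If $\kappa=o(\ln\nu)$, the loss is $\nu^{-1-\gamma+o(1)}$.

## VII. Conclusion and Future Work

For identical, positively correlated channels, geometric saturation requires a long cycle in the switching graph. On a line or a tree it is replaced by a power law, whose exponent compares the decay of channel memory with the tail of a good period. On the line we have found the exact asymptotic loss, and a policy of optimal order that needs no channel parameters.

We have not treated $p_{11}<p_{01}$, where the costs in (4) change sign. Sensing several channels at once and the exactly optimal policy on a short line also remain open.

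## Appendix A: Proof of Theorem 1

For the first claim, condition on the route. Any $N$ consecutive TPs include a turn. By (8), the bad slot just before a turn has conditional expected cost $\mathbb Ex^{1+L}\ge x\rho$. By (3), $\mathbb EF_T\ge p_{10}T$, and the bound follows.

The second claim rests on the following lemma. We apply it to the TP lengths that the user would see if it crossed the whole block.

**Lemma 2.** Let $L_1,\dots,L_{2n}$ satisfy the tail bounds in (8), each conditionally on its predecessors. Let $\sigma$ be the index selected by (10). For fixed $\alpha>0$, we have $\mathbb E\,p^{\alpha L_\sigma}=O(n^{-\alpha})$.

*Proof.* Let $l=\lceil\ln n/\ln(1/p)\rceil$, so that $p\le np^l\le1$. Fix $1\le k<l$ and put $u=l-k$. By (8),
$$\Pr[M\le u]\le\exp(-p_{01}p^{2-k}),\qquad\Pr[M>l+k^2]\le p^{k^2}.$$
Outside these two events, $j=M-u$ lies in $[1,k+k^2]$.

Consider the values $1\le d<n$ with $\lfloor n/d\rfloor=j$. There are at least $n/(j(j+1))-2\ge n/(6k^4)-2$ of them, and at each the rule accepts any length of at least $u$. If $L_\sigma<u$, the rule stopped at some $d\le n/(j+1)$, so it rejected all of them. Conditioning on $L_1,\dots,L_n$ gives
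$$\Pr[L_\sigma<l-k]\le\beta_k:=\exp(-p_{01}p^{2-k})+p^{k^2}+\exp\Bigl(2-\frac{p_{01}p^{1-k}}{6k^4}\Bigr).$$
The sequence $\beta_k$ does not depend on $n$ and decays faster than any geometric sequence. Hence
$$\mathbb E\,p^{\alpha L_\sigma}\le p^{\alpha(l-1)}\Bigl(1+\sum_{k\ge1}p^{-\alpha k}\beta_k\Bigr)=O(n^{-\alpha}).\qquad∎$$

By (9) and Lemma 2 with $\alpha=\gamma$, each sweep has expected charge $O(n^{-\gamma})$. Each sweep lasts at least $n$ slots. At most $N$ slots up to $T$ have their return after $T$. Therefore $\mathbb EJ_T\le N+(T/n+1)\,O(n^{-\gamma})$. ∎

## Appendix B: Properties of the Threshold

Put $\epsilon_m=x^{m+1}/(1-x)$. Then $1\le Y_m\le Y\le(1+\epsilon_m)Y_m$. Increasing $Y$ increases $\lambda$, and multiplying $Y$ by a constant multiplies $\lambda$ by that constant. Hence
$$\lambda_m\le\lambda\le(1+\epsilon_m)\lambda_m.$$
By periodicity, $\lambda(sr)/\lambda(r)\to1$ as $s\to1$, uniformly in $r$. Also, $\delta(\mathcal P_N)$ is nonincreasing in $N$. For Theorem 2 it thus suffices to take $N=2H+1$, fix $m$ and $\eta$, and prove as $H\to\infty$ that
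$$\text{loss of the threshold sweep}\le(1+\epsilon_m+o(1))\,\tfrac x2(1-U_\infty)\,\lambda_m((1-\eta)H), \tag{18}$$
$$\delta(\mathcal P_N)\ge(1-o(1))\,\tfrac x2(1-U_\infty)\,\lambda_m((1+\eta)H). \tag{19}$$

Let $r=(1\pm\eta)H$ and $g(d)=\Gamma_m(\Delta(d))$. The function $g$ is increasing, with $g(0)=0$. We use three properties.

**(P1)** We have $\Delta(d)=O((r-d)^{-\gamma})$. Indeed,
$$r-d=\int_{\Delta(d)}^\infty \frac{dv}{\lambda_m(r)+\Gamma_m(v)}=O(\Delta(d)^{-1/\gamma}).$$

**(P2)** On an interval where $\Delta=O(H^{-\gamma})$, we have $\Delta'=O(H^{-1-\gamma})$, and $g$ has Lipschitz constant $O(H^{-2-\gamma})$. The first bound follows from (13). For the second, convexity bounds the slope of $\Gamma_m$ at $v$ by $\Gamma_m(2v)/v=O(v^{1/\gamma})$.

**(P3)** For $0\le v\le x$,
$$\Gamma_m(v)=\mathbb E\Bigl(v-\sum_{j=0}^m\rho^jx^{\ell_0+\dots+\ell_j}\Bigr)^+.$$
This holds because $\Pr[\ell=l]=\omega p_{10}p^{l-2}$ for $l\ge2$, and the values $l\le1$ contribute to neither side.

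## Appendix C: Proof of Achievability in Theorem 2

Let $r=(1-\eta)H$ with $H$ large, and write $\lambda_m=\lambda_m(r)$. Consider one excursion, conditionally on its past. Let $L_1,L_2,\dots$ be the TP lengths that the user would see without turning, and let $\tau$ be the distance at which it turns.

**Choice of the cutoff.** We have $x^{L_d}\le C_d\le x^{L_d}/(1-x)$. By Lemma 2 there is a constant $A$, independent of $D$, with $\mathbb E[C_\tau\mid\tau>D]\le AH^{-\gamma}$. Let $D$ be the least integer with $\Delta(D)\ge AH^{-\gamma}$.

By (P2), $\Delta$ needs distance $\Omega(H)$ to reach $AH^{-\gamma}$, and a further $\Omega(H)$ to double. Hence $D<r$, $D=\Omega(H)$, and $\Delta(D)\le2AH^{-\gamma}$. For $m<d\le D$, (8) gives
$$\Pr[C_d\le\Delta(d)\mid L_1,\dots,L_{d-1}]=O(1/H). \tag{20}$$
In particular, $\mathbb E\tau=\Omega(H)$.

**The index at the turn.** Put $d_0=\lfloor\sqrt H\rfloor$ and $\tau'=\min(\tau,D)$. The quantity
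$$\Delta(\tau')-\sum_{d_0<d\le\tau'}(\Delta(d)-C_d)^+$$
equals $C_\tau$ if $\tau\le D$, and equals $\Delta(D)$ otherwise. Its mean is therefore at least $\mathbb EC_\tau$. Let $X_d=g(d)-(\Delta(d)-C_d)^+$. Since $\Delta(d)-\Delta(d-1)\le\lambda_m+g(d)$, we obtain
$$\mathbb EC_\tau\le\lambda_m\mathbb E\tau+\Delta(d_0)+\sum_{d_0<d\le D}\mathbb E\bigl[\mathbf 1_{\{\tau\ge d\}}X_d\bigr].$$

Write $\mathbf 1_{\{\tau\ge d\}}=\mathbf 1_{\{\tau\ge d-m\}}-\mathbf 1_{\{d-m\le\tau<d\}}$. The first event is determined by $L_1,\dots,L_{d-m-1}$. The channel at distance $i$ has age at least $i$. Given these variables, the law of $(L_{d-m},\dots,L_d)$ is thus within $(m+1)x^{d-m}$ of that of independent copies of $\ell$. By (P3), the first indicator contributes at most $(m+1)x^{d-m}$.

By (20), the second contributes at most $O(H^{-1-\gamma})\Pr[d-m\le\tau<d]$. These probabilities sum to at most $m$. Finally, $\Delta(d_0)=O(H^{-1/2-\gamma})$ by (P2). All error terms together are $o(H^{-\gamma})$, so
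$$\mathbb EC_\tau\le(1+o(1))\,\lambda_m\,\mathbb E\tau. \tag{21}$$

**The charge of the next sweep.** Let its TP lengths be $L'_1,L'_2,\dots$. For $0\le j\le m$, its $(j+1)$th channel has age
$$1+L_{\tau-j}+\dots+L_\tau+L'_1+\dots+L'_j .$$
All ages in the sweep exceed $L_\tau$. By (8), the conditional mean of $x^{L'_1+\dots+L'_j}$ is at most $(\rho+x^{L_\tau})^j=\rho^j+O(x^{L_\tau})$. As in (9), the later channels contribute at most $\epsilon_mx^{L_\tau+1}$. The conditional expected charge is thus at most
$$x(1+\epsilon_m)C_\tau+O(x^{2L_\tau}).$$
We have $\mathbb Ex^{2L_\tau}=O(H^{-2\gamma})$, by the threshold when $\tau\le D$ and by Lemma 2 otherwise.

An excursion contains $2\tau$ bad slots. Whether it begins by time $T$ is determined by its past, so we may sum (21) over those that do. Up to terms bounded in $T$,
$$\mathbb EJ_T\le(1+\epsilon_m+o(1))\,\tfrac x2\,\lambda_m\,\mathbb EF_T .$$
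Together with (6), this proves (18). ∎

## Appendix D: Proof of the Converse in Theorem 2 and of Corollary 1

Let $r=(1+\eta)H$, $\lambda_m=\lambda_m(r)$, and $\bar\Delta=\Delta(H+m)$. By (P1), $\bar\Delta=O(H^{-\gamma})$, so $\bar\Delta\le x$ for large $H$. Fix any policy. We omit additive terms that remain bounded as $T\to\infty$. All order constants are uniform over policies.

**Periods.** Cut time after every slot that is bad or is followed by a switch. Let period $k$ have channel $a_k$ and length $L_k$, and let period $K$ contain slot $T$. Then $F_T\le K\le T$. Period $k$ is a turn if $a_{k+1}=a_{k-1}\ne a_k$. Call it *faulty* if

- it ends with a good slot, or
- $a_{k+1}=a_k$, or
- it starts on a channel last seen good.

A period of either of the first two kinds costs at least $\min(c_*,x)$. Each period of the third kind corresponds to a distinct earlier one of the first kind. Hence $O(J_T)$ of the first $K$ periods are faulty.

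**Coupling.** The beliefs determine the law of the observations, so we may generate them from independent uniform variables $V_k$ as follows. If period $k$ starts with belief $b$, let $\Lambda_k$ be the $V_k$-quantile of (7). The user sees $\Lambda_k-1$ good slots and then a bad one, unless it leaves earlier. Let $\ell_k$ be the $V_k$-quantile of (7) with $b=\omega$.

The $\ell_k$ are independent copies of $\ell$, and $L_k\le\ell_k$ unless period $k$ is faulty. Let $\mathcal G_k$ be generated by $V_1,\dots,V_k$ and the policy's randomization. Both $a_k$ and the event $\{k\le K\}$ are $\mathcal G_{k-1}$-measurable. In this appendix, for $k>m$, put
$$C_k=\sum_{j=0}^m\rho^jx^{\ell_{k-j}+\dots+\ell_k},\qquad \tilde C_k=\sum_{j=0}^mx^{\ell_{k-j}+\dots+\ell_{k+j}} .$$
Then $\mathbb E[\tilde C_k\mid\mathcal G_k]=C_k$ and $\tilde C_k\le(m+1)C_k$. The first $m+1$ periods contribute only bounded terms below.

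**Step 1: the indices at the ends of outward runs.** Put $D_1=0$. Let $D_k=D_{k-1}+1$ if $|a_k|=|a_{k-1}|+1$, and $D_k=0$ otherwise. Thus $D_k\le H$. Call $k\le K$ a *peak* if $D_k>0=D_{k+1}$.

Let $Q$ count the $k\le K$ with $D_k>0$. Inward steps exceed outward steps by at most $H$, so
$$K\le2Q+O(J_T). \tag{22}$$
Summing $\Delta(D_k)-\Delta(D_k-1)\ge\lambda_m+g(D_k-1)$ along the outward runs, and using (P2), gives
$$\sum_{\text{peaks}}\Delta(D_k)\ge\lambda_mQ+\sum_{k\le K}g(D_k+m)-O(H^{-2-\gamma})\,T .$$

Next, $D_k\le D_{k-m}+m$, and $k\le K$ implies $k-m\le K$. Both $D_{k-m}$ and $\{k-m\le K\}$ are $\mathcal G_{k-m-1}$-measurable, while $C_k$ is independent of $\mathcal G_{k-m-1}$. By (P3),
$$\mathbb E\sum_{k\le K}(\Delta(D_k)-C_k)^+\le\mathbb E\sum_{k\le K}g(D_k+m).$$
Since $\min(C_k,\bar\Delta)\ge\Delta(D_k)-(\Delta(D_k)-C_k)^+$, the last two displays yield
$$\mathbb E\sum_{\text{peaks}}\min(C_k,\bar\Delta)\ge\lambda_m\mathbb EQ-O(H^{-2-\gamma})\,T. \tag{23}$$

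**Step 2: from indices to costs.** Let $Z_k=\tilde C_k\min(1,\bar\Delta/C_k)$. Being a peak is $\mathcal G_k$-measurable, so the left side of (23) equals $\mathbb E\sum_{\text{peaks}}Z_k$. Note that $Z_k\le\tilde C_k$ and $Z_k\le(m+1)\bar\Delta$.

Call a peak $k$ *clean* if none of the periods $k-m-1,\dots,k+m$ is faulty, and none of $k-m,\dots,k+m$ other than $k$ is a turn. At a clean peak the user moves straight from $a_{k-m-1}$ to $a_k$ and straight back. For $0\le j\le m$, the last slot of period $k-j-1$ therefore costs $x^{1+L_{k-j}+\dots+L_{k+j}}$. These costs sum to at least $x\tilde C_k$.

Clean peaks are turns, so they are more than $m$ periods apart and use disjoint slots. Hence
$$\sum_{\text{clean peaks}}Z_k\le J_T/x .$$

To count the other peaks, choose an integer $h$ with $p^h=\Theta(H^{-2/3})$. Only $O(J_T)$ peaks have a faulty period in their window. Any remaining unclean peak $k$ is a turn, with another turn $k'$ within $m$ periods. There are two cases.

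- If $\min(\ell_k,\ell_{k'})\le h$, some slot in the window costs at least $x^{h+1}$. There are $O(x^{-h}J_T)=O(H^{2\gamma/3}J_T)$ such peaks.
- Otherwise two of the $\ell_i$ within distance $m$ both exceed $h$. The expected number of such $k\le T$ is $O(p^{2h}T)=O(H^{-4/3}T)$.

Each unclean peak has $Z_k=O(H^{-\gamma})$. Therefore
$$\mathbb E\sum_{\text{peaks}}Z_k\le\bigl(x^{-1}+O(H^{-\gamma/3})\bigr)\mathbb EJ_T+O(H^{-4/3-\gamma})\,T. \tag{24}$$

By (6), $\mathbb EK\ge(1-U_\infty)T$. Combining (22)–(24) gives
$$\tfrac12\lambda_m(1-U_\infty)\,T\le(x^{-1}+o(1))\,\mathbb EJ_T+O(H^{-4/3-\gamma})\,T .$$
Since $\lambda_m=\Theta(H^{-1-\gamma})$, this proves (19) and Theorem 2. ∎

For Corollary 1, the threshold sweep pays no price, so only the converse needs attention. Add $\varepsilon_0/U_\infty$ to $J_T$ for each nonadjacent switch, so that (5) holds for the net reward. Declare the period before such a switch faulty. The switch moves the user inward by at most $H$, so (22) becomes $K\le2Q+O(HJ_T)$. Since $H\lambda_m=o(1)$, the rest of the proof is unchanged. ∎

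## Appendix E: Proof of Theorem 3

Let $W_n(w_1,\dots,w_N)$ be the expected reward in $n$ slots of round robin, the regular policy that visits $1,\dots,N$ cyclically. The initial states are independent with means $w_i$. The function $W_n$ is affine in each argument. With $w'=p_{01}+xw$,
$$W_n(w)=w_1\bigl[1+W_{n-1}(p_{11},w_2',\dots,w_N')\bigr]+(1-w_1)W_{n-1}(w_2',\dots,w_N',p_{01}). \tag{25}$$
We follow the argument of [2], [5], keeping track of a positive margin $\theta=(p_{01}p_{10})^{N-1}$. Let all $w_i\in[p_{01},p_{11}]$.

**Rotation.** Run two round-robin users on the same channels, one starting a step behind the other. The lead of the front user equals one plus the rear user's reward minus the front user's reward. It changes by at most one per slot and is frozen on reaching $0$ or $N$. Until then it increases with conditional probability at least $p_{01}p_{10}$ in each slot. Hence
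$$1+W_n(w_N,w_1,\dots,w_{N-1})-W_n(w_1,\dots,w_N)\ge\theta. \tag{26}$$

**Interchange.** We claim that if $u\ge v$, replacing adjacent arguments $(v,u)$ by $(u,v)$ does not decrease $W_n$. In the first two positions it increases $W_n$ by at least $\theta(u-v)$ when $n\ge1$.

Use induction from $W_0=0$. For later positions the claim follows from (25). For the first two, with $y$ denoting the other arguments,
$$W_n(u,v,y)-W_n(v,u,y)=(u-v)\bigl[1+W_{n-1}(p_{11},p_{01},y')-W_{n-1}(p_{11},y',p_{01})\bigr].$$
By induction, $W_{n-1}(p_{11},p_{01},y')\ge W_{n-1}(p_{01},p_{11},y')$. The bracket is thus at least $\theta$ by (26).

If $w$ is in decreasing order, both updates in (25) preserve that order, so $W_n(w)$ is the myopic value. Sensing channel $j$ first and then acting myopically earns $W_n$ with $w_j$ moved to the front. By the claim, this is smaller by at least $\theta(w_1-w_j)$. Telescoping over time gives, for any policy with beliefs $w_i(t)$,
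$$W_T(\omega,\dots,\omega)-\mathbb E\sum_{t\le T}R_t\ge\theta\,\mathbb E\sum_{t\le T}\Bigl[\max_iw_i(t)-w_{a(t)}(t)\Bigr]. \tag{27}$$
This recovers the optimality of round robin [2]. In particular, $U(G)=U(\mathcal K_N)$ when $G$ is Hamiltonian.

**Necessity.** Suppose $G$ is not Hamiltonian. With probability at least $p_{10}^{2N}$, the slots $t+1,\dots,t+2N$ are all bad. In one of the slots $t+N,\dots,t+2N$, the sensed channel has age at most $N-1$. Otherwise the channels sensed in those slots would trace a Hamiltonian cycle.

On the above event, that channel has belief at most $\omega(1-x^{N-1})$. Some other channel has age at least $N$, and so has belief at least $\omega(1-x^N)$. Every block of $2N$ slots thus contributes a fixed positive amount to (27). Hence $U(G)<U(\mathcal K_N)$.

**Rate.** Under round robin, every TP starts at age at least $N$. The return time of a bad slot is one plus the total length of the next $N-1$ TPs. By (8),
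$$x\rho^{N-1}\,\mathbb EF_T\le\mathbb EJ_T\le x(\rho+x^N)^{N-1}\,\mathbb EF_T .$$
With (6) and $\rho<x$, this gives (16). ∎

## Appendix F: Proof of Theorem 4

For the upper bounds, use round robin on a longest cycle or the adaptive sweep on a longest path.

For the lower bounds, fix any policy and let $s_1<s_2<\dots$ be its bad slots. Fix an integer $h\ge1$. Call a slot *quiet* if the next $h$ slots include at most $\kappa-2$ bad ones. Every slot is bad with conditional probability at least $p_{10}$. A given slot is therefore quiet with probability at most
$$\beta=\Pr[\mathrm{Bin}(h,p_{10})\le\kappa-2].$$

Divide time into the blocks $[s_{j\nu+1},s_{(j+1)\nu+1})$. If the user leaves a good channel during a block, that block costs at least $c_*$. Otherwise $a(s_i+1)=a(s_{i+1})$ for each bad slot $s_i$ in the block. Consecutive channels among $a(s_{j\nu+1}),\dots,a(s_{(j+1)\nu+1})$ are then equal or adjacent.

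By the definition of $\nu$, these $\nu+1$ channels cannot all be distinct. Take a repetition $a(s_i)=a(s_{i+q})$ with $q$ minimal. Either $q\le2$ or the repetition traces a cycle, so $q\le\kappa$. The user is back on $a(s_i)$ by slot $s_{i+\kappa-1}+1$. Thus $s_i$ is quiet or costs at least $x^{h+1}$.

The expected number of blocks completed by time $T$ is at least $p_{10}T/\nu-2$. Hence
$$\delta(G)\ge\min(c_*,x^{h+1})\Bigl(\frac{p_{10}}{\nu}-\beta\Bigr). \tag{28}$$

For a tree, $\beta=p^h$. The least $h$ with $p^h\le p_{10}/(2\nu)$ has $x^h=\Theta(\nu^{-\gamma})$, which proves the first claim.

In general, $\beta\le z^{2-\kappa}(p+p_{10}z)^h$ for $0<z<1$. Fix $z$ so small that $\ln x/\ln(p+p_{10}z)\le\gamma+\varepsilon$. Take the least $h$ for which this bound on $\beta$ is at most $p_{10}/(2\nu)$. Then
$$x^{h}\ge x\Bigl(\frac{p_{10}z^{\kappa-2}}{2\nu}\Bigr)^{\gamma+\varepsilon},$$
and (28) gives (17). ∎

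## References

[1] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, 2008. arXiv:0712.0035.

[2] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, 2009. arXiv:0811.0637.

[3] C.-p. Li and M. J. Neely, "Exploiting channel memory for multi-user wireless scheduling without channel measurement: Capacity regions and algorithms," arXiv:1003.2675.

[4] G. Koole, Z. Liu, and R. Righter, "Optimal transmission policies for noisy channels," *Oper. Res.*, vol. 49, pp. 892–899, 2001.

[5] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," *Proc. Allerton Conf.*, 2009. arXiv:0910.1954.

[6] G. D. Çelik, L. B. Le, and E. Modiano, "Dynamic server allocation over time varying channels with switchover delay," arXiv:1203.0696.

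[7] J. Wang, Y. Nazarathy, and T. Taimre, "The value of information and efficient switching in channel selection," arXiv:2101.03888.

[8] T. Zhang, K. Johansson, and N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419.

[9] R. Dimitrova, I. Gavran, R. Majumdar, V. S. Prabhu, and S. E. Z. Soudjani, "The robot routing problem for collecting aggregate stochastic rewards," *Proc. CONCUR*, 2017.

[10] R. Kühne and L. Rüschendorf, "Approximation of optimal stopping problems," *Stochastic Process. Appl.*, 2000.

[11] A. Faller and L. Rüschendorf, "On approximative solutions of optimal stopping problems," *Adv. Appl. Probab.*, vol. 43, pp. 1086–1108, 2011.

[12] J. Gianini and S. M. Samuels, "The infinite secretary problem," *Ann. Probab.*, 1976.
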